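# ReLU-Sine-Exponential Networks Break the Curse of Dimensionality on Hölder Class at the Third Hidden Layer and Not Before

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with ReLU, sine and $2^x$ activations are known to approximate the Hölder class $\mathcal H^\alpha_\mu([0,1]^d)$ without the curse of dimensionality. We prove lower bounds, valid for arbitrary real weights, that show where this power comes from. If all sine neurons lie in the first two hidden layers, then networks of any depth with $W$ neurons have worst-case $L^1$ error at least $\frac{\mu}{300}d^{-\alpha}(W+d)^{-C\alpha/d}$, where $C$ is an absolute constant. This holds although the networks have infinite VC-dimension. A single sine neuron in the third hidden layer removes the curse. For networks containing a ReLU layer we obtain a hierarchy: accuracy $\epsilon$ in $L^p$, $p<\infty$, takes $\epsilon^{-\Theta(d/\alpha)}$ neurons with two hidden layers, $\epsilon^{-\Theta(1/\alpha)}$ with three, and $\mathcal O(\log\frac1\epsilon)$ with four. Finally, for every sequence of layer activations not covered by our lower bound, either the curse fails or proving it would separate VP from VNP.

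## 1. Introduction

A basic question about neural networks is how their size must grow with the accuracy $\epsilon$ and the dimension $d$. ReLU and sigmoidal networks need $\epsilon^{-\Theta(d/\alpha)}$ neurons to approximate Hölder functions of order $\alpha$. This is the curse of dimensionality in approximation, and its proof rests on bounds for the VC-dimension [8, 20]. Periodic and floor activations escape these bounds [16, 23]. In particular, Jiao, Lai, Lu, Wang, Yang and Yang [7] obtained width logarithmic in $1/\epsilon$ from five hidden layers with the continuous activations sine, ReLU, $2^x$, sine, ReLU.

These results are constructions, and they do not say which features of the architecture are necessary. The usual lower-bound methods do not apply. One $2^x$ neuron followed by one sine neuron already fits arbitrary data on any finite subset of $[0,1]$ to any accuracy [22], and covering arguments require a limit on the weights. We give a method that needs neither finite VC-dimension nor bounded weights.

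### 1.1. Main Contributions

A *chain* in a network is a directed path that starts at a sine or $2^x$ neuron outside the first hidden layer and ends at a later sine neuron. A network whose sines lie in the first two hidden layers has no chain. Our results are as follows.

- **Without a chain, the curse persists.** Consider networks of any depth that have no chain and whose sines lie in the first $\kappa$ hidden layers. If $W$ neurons suffice to approximate every $f\in\mathcal H^\alpha_\mu([0,1]^d)$ within $\epsilon$ in $L^1$, then
$$W+d\ \ge\ \Big(\frac1d\Big(\frac{\mu}{300\,\epsilon}\Big)^{1/\alpha}\Big)^{d/(C\kappa)}$$
with $C$ absolute. See Theorem 3.3 and Corollary 3.9.

- **There are three regimes of depth.** Fix $d,\alpha,\mu$ and $p\in[1,\infty)$, and consider networks in which at least one hidden layer consists of ReLUs. The number of neurons needed for accuracy $\epsilon$ in $L^p$ is $\epsilon^{-\Theta(d/\alpha)}$ with two hidden layers, $\epsilon^{-\Theta(1/\alpha)}$ with three, and $\mathcal O(\log\frac1\epsilon)$ with four. The constants in the exponents are absolute. See Corollaries 3.9 and 3.10 and Theorem 4.1.

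- **The lower bound cannot be extended to more architectures without proving $\mathrm{VP}\ne\mathrm{VNP}$.** Every sequence of layer activations that permits a chain breaks the curse, either unconditionally or if $\mathrm{VP}=\mathrm{VNP}$. See Corollary 4.3.

### 1.2. Related Works

Yarotsky and Zhevnerchuk [23] obtained root-exponential rates with deep ReLU-sine networks. Shen, Yang and Zhang [16] showed that three hidden layers with floor, $2^x$ and step activations give exponential rates. Yarotsky [21] showed that sine and arcsine give arbitrary accuracy at fixed size. With specially designed activations, two hidden layers of fixed size suffice [4, 13], so a lower bound at that depth must use properties of the particular activations.

Lower bounds with unrestricted weights are known for one hidden layer [12] and for classes of finite VC or fat-shattering dimension [1, 8, 20]. Other lower bounds take the magnitude or bit length of the weights into account [11, 14]. The closest work is Yarotsky's [22]. He proves that fixed-size networks are not universal if they have one transcendental layer, or if they are two-hidden-layer sine networks with a single neuron in the second layer. He conjectures the same for all sine networks. Corollary 3.9 includes the two-hidden-layer case of this conjecture, with a polynomial rate.

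We use Khovanskii's theory [5, 9] and Nazarov's form of the Turán lemma [15]. Differencing and passing to subtori are standard in quantitative equidistribution; see [6]. The difficulty here is to make the estimates uniform in the frequencies and only singly exponential in the network size, while the later layers may be arbitrarily sensitive. Theorem 4.2 follows the pattern of Koiran's argument for the real $\tau$-conjecture [10]. Complexity barriers of a different kind for ReLU networks appear in [19].

Section 2 fixes notation and states the cited tools. Section 3 proves the lower bounds, Section 4 gives the constructions, and Section 5 concludes.

## 2. Notations

We write $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set. We put $e(t)=e^{2\pi it}$ and $P_\tau(t)=P(t+\tau)$. For $\alpha\in(0,1]$ and $\mu>0$, the class $\mathcal H^\alpha_\mu([0,1]^d)$ consists of the functions with $|f(x)-f(y)|\le\mu|x-y|^\alpha$.

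Each hidden neuron applies ReLU, sine or $2^x$ to an affine function of the input and of the neurons in earlier layers. The output is affine, the weights are arbitrary reals, and $W\ge1$ is the number of hidden neurons. Thus the lower bounds allow skip connections and mixed layers. The constructions use neither. For a family $\mathcal N$ of networks let
$$\mathcal E_p(\mathcal N)=\sup_{f\in\mathcal H^\alpha_\mu([0,1]^d)}\ \inf_{\Phi\in\mathcal N}\|f-\Phi\|_{L^p([0,1]^d)} .$$

A *circuit* is a straight-line program whose gates are real constants, $+$, $\times$, $\exp$, the step $\mathbf 1[t>0]$, and the restricted sine $\mathbf 1[|t|\le2]\sin t$. Its size is the number of inputs and gates. By the double-angle formulas, sine and cosine on $[-2^j,2^j]$ have circuits of size $\mathcal O(j)$.

**Proposition 2.1** (Khovanskii; Karpinski–Macintyre). *Let $F$ be computed by a circuit of size $D\ge2$.*

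*(a) The set $\{F>0\}$ has at most $2^{D^{\mathcal O(1)}}$ connected components.*

*(b) For any splitting $(\mathbf p,\iota)$ of the inputs, the family of sets $\{\iota:F(\mathbf p,\iota)>0\}$, indexed by $\mathbf p$, has VC-dimension at most $D^{\mathcal O(1)}$.*

To put this in standard form, fix the branch taken by each step and restricted sine, and introduce one variable per gate. This gives $2^{\mathcal O(D)}$ systems of $\mathcal O(D)$ Pfaffian conditions of bounded degree, with a Pfaffian chain of length $\mathcal O(D)$. Part (a) is then the bound of [5, 9]. Part (b) is the bound of [8]. It follows from the component bounds by [2, Theorem 7.6], once the sine is cut off smoothly outside $[-2,2]$.

An exponential polynomial $P(t)=\sum_jp_j(t)e^{\zeta_jt}$ has *order* $\sum_j(1+\deg p_j)$.

**Proposition 2.2** (Turán–Nazarov [15]). *There is an absolute constant $A$ with the following property. If $P$ has order $r$ and $|\operatorname{Re}\zeta_j|\le R$ for all $j$, then for every interval $I$ and every $X\subset I$ of positive measure,*
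$$\sup_I|P|\le e^{R|I|}\big(A|I|/|X|\big)^{r-1}\sup_X|P| .$$

Polynomial coefficients are obtained from the case of constant ones by letting exponents merge.

We also use van der Corput's lemma [17, Chapter VIII]. If $\phi'$ is monotone and $|\phi^{(q)}|\ge K$ on an interval $I$, where $q\in\{1,2\}$, then
$$\Big|\int_Ie(\phi)\Big|\le8K^{-1/q}.\tag{2.1}$$
By Rolle's theorem, a nonzero combination of $r$ real exponentials has fewer than $r$ real zeros.

In Section 3, $n$ is an integer exceeding an absolute constant. A circuit is *small* if its size is $n^{\mathcal O(1)}$. A positive number is *moderate* if it and its reciprocal are at most $2^{n^{\mathcal O(1)}}$. In a statement such as "for moderate $\delta$ there is a moderate $K$", the number $K$ depends only on $n$ and $\delta$, and its implied exponent depends only on that of $\delta$. No moderate constant depends on a weight or a frequency.

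Proposition 2.2 has the following consequence. Let $F$ be defined on a box of dimension at most $2n$ with side lengths in $[1,2]$. Suppose that in each variable it is an exponential polynomial of order $\mathcal O(n)$ whose exponents have real parts $\mathcal O(n)$. For moderate $\delta$ there is a moderate $K$ such that
$$\sup|F|\le K|F(y)|\quad\text{for all $y$ outside a set of measure }\delta.\tag{2.2}$$
To see this, start at a maximum point and free the coordinates one at a time.

## 3. Compression of network

We first separate the arguments of the sines from the rest of the network.

**Definition 3.1.** An *$n$-form* is a function $\Phi(x)=G(x,\psi(x))$ on $\mathbb R^d$, with $\psi=(\psi_1,\dots,\psi_m)$ and $1\le d,m\le n$, such that:

- $G(x,\theta)$ is computed from $x$ and the numbers $\cos2\pi\theta_l$, $\sin2\pi\theta_l$ by a circuit of size at most $n$;
- for some $\lambda_j,\omega_j\in\mathbb R^d$, the *phases* $\psi_l$ lie in
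$$\mathcal V=\operatorname{span}_{\mathbb R}\{1,\ x_1,\dots,x_d,\ e^{\lambda_j\cdot x},\ \cos(\omega_j\cdot x),\ \sin(\omega_j\cdot x):1\le j\le n\}.$$

**Lemma 3.2.** *A network with $W$ neurons, no chain, and all sines in the first $\kappa$ hidden layers is an $n$-form with $n=(W+d)^{\mathcal O(\kappa)}$.*

*Proof.* Let $\mathcal V$ contain the sine and $2^x$ neurons of the first layer. All other neurons upstream of a sine neuron are ReLUs. Write each of these as its argument times the indicator that the argument is positive, and expand. The argument of the sine becomes $2\pi\sum_\nu\chi_\nu\varphi_\nu$. Here $\nu$ runs over at most $(W+1)^\kappa$ paths through ReLU neurons, $\chi_\nu\in\{0,1\}$ is a product of indicators, and $\varphi_\nu\in\mathcal V$. Take all the $\varphi_\nu$ as phases. Since
$$e\Big(\sum_\nu\chi_\nu\varphi_\nu\Big)=\prod_\nu\big(1+\chi_\nu(e(\varphi_\nu)-1)\big),$$
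a circuit of the stated size evaluates the network layer by layer. ∎

Divide $[0,1]^d$ into $J^d$ equal cells. A *pattern* is a $\{0,1\}$-valued function $b$ that is constant on each cell. Put
$$\operatorname{err}(\Phi,b)=\big|\{x\in[0,1]^d:\mathbf 1[\Phi(x)>0]\ne b(x)\}\big| .$$

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. For $d\le n$ and $J\le2^n$ there is a list of at most $2^{n^C}$ patterns such that, for every $n$-form $\Phi$ and every pattern $b$, some pattern in the list differs from $b$ on at most a fraction $\operatorname{err}(\Phi,b)+2^{-n}$ of the cells.*

We describe the proof before giving it. A large phase can store any number of bits, and we must show that these bits cannot be read on a set of substantial measure.

On a short segment, each integer combination of the phases is either near an affine function or oscillates (Lemma 3.5). Adding constants to the phases in the oscillating directions hardly changes the measure of $\{\Phi>0\}$ (Proposition 3.6). Those directions may therefore be replaced by noise. In the remaining directions, the phases lie within a moderate distance of a single affine map, the same for all cells (Lemma 3.8). On a grid, the coefficients of an affine phase can be reduced modulo $1$. All sine arguments are then bounded by a moderate number, and Proposition 2.1(b) counts the patterns.

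### 3.1. Oscillation of one phase

Sections 3.1 and 3.2 concern functions of one variable. Let $\mathcal Q$ be the real span of $1$, $t$, at most $n$ functions $e^{\lambda t}$ with $\lambda\in[-1,1]$, and at most $n$ pairs $\cos\omega t,\sin\omega t$ with arbitrary $\omega\ge0$. Let $\mathcal S$ be the real span of at most $n$ functions $e^{\lambda t}$ with $\lambda$ real and $|\lambda|\ge\Lambda$. Both spaces are invariant under translation and differentiation.

Call $S\in\mathcal S$ *regular* if, on $[-1,3]$, either $|S'|\le1$ throughout, or $|S'|\ge1$ throughout and $S'$ is monotone.

**Lemma 3.4.** *For $S\in\mathcal S$ and $h>0$,*
$$|S(t)|\le2^ne^{-\Lambda h/n}\max_{|t'-t|\le h}|S(t')|.\tag{3.1}$$
*For $0<a\le b$, the set $\{a\le|S|\le b\}$ has measure $\mathcal O\big(n^2(n+\log(b/a))/\Lambda\big)$.*

*Proof.* Let $\Theta_h$ denote translation by $h$. The operator $\prod_\lambda\big(1-e^{-|\lambda|h/n}\Theta_{\operatorname{sgn}(\lambda)h/n}\big)$ annihilates $S$, and expanding it gives (3.1). The set $\{a\le|S|\le b\}$ is a union of $\mathcal O(n)$ intervals. If it contains an interval of length $2h$, then (3.1) at the midpoint gives $a\le2^ne^{-\Lambda h/n}b$. ∎

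For a real function $P$ and a set $X\subset[0,1]$ of positive measure, define
$$\operatorname{corr}(P,X)=\big\|\mathbb E_{\tau\in X}\,e(P_\tau)\big\|_{L^2[0,1]} .$$
In the next lemma it is essential that $\beta$ does not depend on $|X|$. This lets us apply it $n$ times and keep the total loss moderate.

**Lemma 3.5.** *For moderate $\delta,\eta\le1$ there is a moderate $\beta$, and then for moderate $\gamma$ there are moderate $\Lambda_0$ and $M$, with the following property. Let $\Lambda\ge\Lambda_0$ and $P=Q+S$, with $Q\in\mathcal Q$ and $S\in\mathcal S$ regular. Suppose $|X|\ge\gamma$ and $\operatorname{corr}(P,X)\ge\delta$. Then:*

*(a) there is $X'\subset X$ with $|X'|\ge\beta|X|$ such that $P_\tau-P_{\tau'}$ has oscillation at most $\eta$ on $[0,1]$ for all $\tau,\tau'\in X'$;*

*(b) $P$ is within $M$ of an affine function on $[0,1]$.*

*Proof.* All norms are taken on $[0,1]$. Let $\omega_1<\dots<\omega_l$ be the frequencies of $\mathcal Q$ that exceed $1$, and put $\omega_0=1$. Let $V_{-1}$ be the constants, and let $V_0$ be spanned by the generators of $\mathcal Q$ other than those with frequencies $\omega_1,\dots,\omega_l$. Put $V_j=V_{j-1}+\operatorname{span}\{\cos\omega_jt,\sin\omega_jt\}$ for $j\geq1$. Let $\pi_j$ be the $L^2$ projection onto $V_j\ominus V_{j-1}$.

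*Step 1. For moderate $\delta_1$ there is a moderate $K$ such that, if $\Lambda\ge K$, then*
$$R\in V_j,\quad\|\pi_jR\|_2\ge K,\quad\widetilde S\in\mathcal S\quad\Longrightarrow\quad\Big|\int_0^1e(R+\widetilde S)\Big|\le\delta_1.\tag{3.2}$$

Put $q=1$ if $j=0$ and $q=2$ otherwise. Then $\|R^{(q)}\|_\infty\ge K\omega_j^q$. For $j=0$ this follows from $\|\pi_0R\|_2\le\|R'\|_\infty$. For $j\ge1$ it follows from $R+R''/\omega_j^2\in V_{j-1}$.

By Proposition 2.2 there is a moderate $a\le1$, independent of $K$, such that $|R^{(q)}|\ge2a\|R^{(q)}\|_\infty$ outside a set of measure $\delta_1/4$. By Lemma 3.4, for large $K$ the ratio $|\widetilde S^{(q)}|/\|R^{(q)}\|_\infty$ avoids $[a,2]$ outside a set of measure $\delta_1/4$. Hence $\phi=R+\widetilde S$ satisfies $|\phi^{(q)}|\ge aK\omega_j^q$ outside a set of measure $\delta_1/2$.

On any interval of length $1/\omega_j$, the functions $\phi'$ and $\phi''$ have small circuits. So $\{t\in[0,1]:|\phi^{(q)}|\ge aK\omega_j^q\}$ is a union of at most $Z\omega_j$ intervals on which $\phi'$ is monotone, where $Z$ is moderate and independent of $K$. By (2.1), the integral is at most $\delta_1/2+8Z(aK)^{-1/q}$. Taking $K$ large proves (3.2).

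*Step 2. Refining the set of shifts.* Let $\eta_1,\beta_1$ be small moderate numbers. We construct $X=X_{l+1}\supset X_l\supset\dots\supset X_0$ so that
$$\|\pi_i(Q_\tau-Q_{\tau'})\|_2\le\eta_1\qquad(\tau,\tau'\in X_j,\ i\ge j).$$

Given $X_{j+1}$, tile the range of $\pi_j$ by cubes of diameter $\eta_1$, and partition $X_{j+1}$ according to the cube containing $\pi_jQ_\tau$. Call a part *light* if its measure is below $\beta_1|X_{j+1}|$, and let $B$ be the union of the light parts.

For fixed $\tau'$, the $\tau$ with $\|\pi_j(Q_\tau-Q_{\tau'})\|_2<K$ lie in at most $N_1=(nK/\eta_1)^{\mathcal O(n)}$ parts. So such pairs in $B\times B$ make up at most a fraction $N_1\beta_1$ of $X_{j+1}\times X_{j+1}$. For any other pair in $B\times B$, the function $Q_\tau-Q_{\tau'}$ is within $n\eta_1$ in $L^2$ of some $R$ as in (3.2), and $S_\tau-S_{\tau'}\in\mathcal S$. Expanding the square gives
$$\big\|\mathbb E_{\tau\in X_{j+1}}\mathbf 1_B(\tau)e(P_\tau)\big\|_2^2\le N_1\beta_1+\delta_1+2\pi n\eta_1\le\Big(\frac{\delta}{2n+2}\Big)^2,$$
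where we choose first $\delta_1,\eta_1$ and then $\beta_1$, the same for all $j$. By the triangle inequality, some part that is not light has correlation at least $\operatorname{corr}(P,X_{j+1})-\delta/(2n+2)$. Take it as $X_j$.

Put $X'=X_0$ and $\beta=\beta_1^{n+1}$. Then $|X'|\ge\beta|X|$ and $\operatorname{corr}(P,X')\ge\delta/2$. For $\tau,\tau'\in X'$, the function $Q_\tau-Q_{\tau'}$ is within $(n+1)\eta_1$ of a constant in $L^2$. If $\eta_1$ was chosen small enough, Proposition 2.2 shows that it is uniformly within $\min(\eta,\delta^2)/100$ of that constant.

*Step 3. The part $S$ is negligible.* Suppose that $|S'|\ge1$ and $S'$ is monotone on $[-1,3]$. Say $|S'|$ is increasing; the other case is symmetric. Put $h=\Lambda^{-1/2}$. For large $\Lambda$, (3.1) gives $|S'(t+h)|\ge(1+\Lambda)|S'(t)|$ on $[0,2]$. Thus $|(S_\tau-S_{\tau'})'|\ge\Lambda$ on $[0,1]$ whenever $|\tau-\tau'|\ge h$. This derivative has at most $n$ intervals of monotonicity, so (2.1) gives
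$$\frac{\delta^2}4\le\operatorname{corr}(P,X')^2\le\frac{2h}{\beta\gamma}+\frac{8n}\Lambda+\frac{2\pi\delta^2}{100}.$$
This is false for a large moderate $\Lambda_0$. Hence $|S'|\le1$ on $[-1,3]$, and (3.1) gives $|S'|\le\eta/4$ on $[0,2]$. This proves (a).

*Step 4. Proof of (b).* Fix $\tau'\in X'$ and $t\in[0,1]$. The function $\tau\mapsto Q(t+\tau)-Q(\tau)-Q(t+\tau')+Q(\tau')$ lies in $\mathcal Q$ and is bounded by $1$ on $X'$. By Proposition 2.2 it has a moderate bound on $[0,1]$. Subtracting its value at $0$, we get a moderate $M'$ with
$$|Q(t+\tau)-Q(t)-Q(\tau)+Q(0)|\le M'\qquad(t,\tau\in[0,1]).$$
Subtract an affine function so that $Q(0)=Q(1)=0$. Taking $\tau=t$ and then $\tau=1$ gives
$$2\max_{[0,1]}|Q|\le\max_{[0,2]}|Q|+M'\le\max_{[0,1]}|Q|+2M'.$$
Together with Step 3, this proves (b) with $M=2M'+1$. ∎

### 3.2. Shifting the phases

**Proposition 3.6.** *For $m\le n$ and moderate $\delta\le 1$ there are moderate $T,M,\Lambda_0$ and a set $\Xi\subset\mathbb R^m$ of moderate cardinality with the following property.*

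*Let $G(t,\theta)$ be computed by a small circuit from $t$ and the numbers $\cos2\pi\theta_l,\sin2\pi\theta_l$. Let $\psi=Q+S$ with $Q\in\mathcal Q^m$, $S\in\mathcal S^m$ and $\Lambda\ge\Lambda_0$, and suppose $\xi\cdot S$ is regular for all $\xi\in\Xi$. Call $k\in\mathbb Z^m$* resonant *if $|k|\le T$ and $k\cdot\psi$ is within $M$ of an affine function on $[0,1]$. Then for every $u\in\mathbb R^m$ orthogonal to all resonant vectors, the measures of*
$$\{t\in[0,1]:G(t,\psi(t)+u)>0\}\quad\text{and}\quad\{t\in[0,1]:G(t,\psi(t))>0\}$$
*differ by at most $\delta$.*

*Proof.* Steps 2 and 3 use a moderate constant $Z$ that depends only on the sizes of certain small circuits. These sizes are independent of the parameters chosen next. Take a moderate $\rho\le\min(1/m,\delta/(8Z))$ with $1/\rho\in\mathbb N$, and set
$$T_0=\frac{8m^2}{\rho\delta},\qquad T=mT_0,\qquad N_0=(2T+1)^m,$$
$$\delta_1=\frac\delta{16N_0},\qquad\Gamma=\Big\lceil\frac{4Z}{\delta_1}\Big\rceil,\qquad\eta=\frac{\delta_1}{4\Gamma(1+mT_0^m)} .$$
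Write $\Pi_U$ for the orthogonal projection onto $U$. Let $\Xi$ consist of all $\Pi_{U^\perp}k$, where $k$ is an integer vector of length at most $T$ and $U$ is spanned by such vectors. It has at most $N_0^{m+1}$ elements.

*Step 1. Choosing shifts and a subspace.* Let $k_1,\dots,k_i$ be independent integer vectors with span $U_i$, whose Gram–Schmidt vectors $\xi_1,\dots,\xi_i$ have length at most $T_0$. Consider a nonzero $\xi\in\Pi_{U_i^\perp}\mathbb Z^m$ with $|\xi|\le T_0$. Subtracting integer multiples of $k_i,\dots,k_1$ in turn, we find an integer vector $k=\xi+\sum_jc_j\xi_j$ with $|c_j|\le1/2$. Thus $|k|\le T$, and there are at most $N_0$ such $\xi$. Also $|\xi|\ge T_0^{-m}$, because the Gram determinant of $k_1,\dots,k_i,k$ is a positive integer.

By the pigeonhole principle there is $X_0\subset[0,\eta]$ with $|X_0|\ge\eta(\eta/7)^n$ such that, for every frequency $\omega$ of $\mathcal Q$,
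$$\operatorname{dist}\big(\omega(\tau-\tau'),2\pi\mathbb Z\big)\le\eta\qquad(\tau,\tau'\in X_0).\tag{3.3}$$

Start with $U_0=\{0\}$. At stage $i$, suppose some $\xi$ as above has $\operatorname{corr}(\xi\cdot\psi,X_i)\ge\delta_1$. Put $\xi_{i+1}=\xi$ and $k_{i+1}=k$, and pass to the subset of $X_i$ given by Lemma 3.5(a). Then pass to a further subset $X_{i+1}$ on which $\Pi_{U_{i+1}}\psi(\tau)$ varies by at most $\eta$ modulo $\mathbb Z^m$.

Each stage multiplies the measure by at least $\beta(\eta/2m)^m$, and there are at most $m$ stages. So all the $|X_i|$ exceed one moderate $\gamma$, which fixes $\Lambda_0$ and the constant in Lemma 3.5(b).

Let $X$ and $U$ be the final set and subspace, and put $E=U^\perp$. Since the process has stopped,
$$\operatorname{corr}(\xi\cdot\psi,X)<\delta_1\qquad(\xi\in\Pi_E\mathbb Z^m,\ 0<|\xi|\le T_0).\tag{3.4}$$
Expand $\Pi_U$ in the orthogonal basis $\xi_i$ and use $|\xi_i|\ge T_0^{-m}$. This shows that for $\tau,\tau'\in X$ there is $z\in\mathbb Z^m$ with
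$$\big|\Pi_U(\psi(t+\tau)-\psi(t+\tau'))-z\big|\le(1+mT_0^m)\eta\le1/\Gamma\qquad(t\in[0,1]).\tag{3.5}$$

Let $M$ be $m$ times the constant of Lemma 3.5(b). Then every $k_i$ is resonant, so $u\in E$. We may assume $q=\dim E\ge1$.

*Step 2. A trigonometric majorant.* Use orthonormal coordinates on $E$. As $E$ is a rational subspace, $\mathbb T_E=E/(E\cap\mathbb Z^m)$ is a compact torus. Its characters are $w\mapsto e(\xi\cdot w)$ with $\xi\in\Pi_E\mathbb Z^m$. Let $\nu$ be its Haar probability measure, and define the periodic sets
$$A_t=\{w\in E:G(t,\Pi_U\psi(t)+w)>0\},\qquad A_t^+=A_t+[-\rho,\rho]^q .$$
On every cube of side $3$ in $E$, the set $A_t$ is described by a small circuit. Lemma 3.7 below, averaged over translates of the unit cube, gives $\nu(A_t^+)\le\nu(A_t)+Z\rho$.

Let $\mathcal F$ be the product of Fejér kernels on $E$ with integral $1$ and spectrum in $[-T_0/m,T_0/m]^q$. Its mass outside $[-\rho,\rho]^q$ is at most $m^2/(\rho T_0)=\delta/8$. Hence, for every $w\in E$,
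$$\mathbf 1_{A_t}(w)\le\frac\delta8+(\mathbf 1_{A_t^+}*\mathcal F)(w)=\frac\delta8+\sum_{\xi\in\Pi_E\mathbb Z^m,\ |\xi|\le T_0}c_\xi(t)e(\xi\cdot w).\tag{3.6}$$
Here $|c_\xi|\le1$ and $c_0(t)=\nu(A_t^+)\le\nu(A_t)+\delta/8$.

*Step 3. The coefficients are almost invariant under the shifts.* We claim that
$$\int_0^1|c_\xi(t+\tau)-c_\xi(t+\tau')|\,dt\le\delta_1\qquad(\tau,\tau'\in X).\tag{3.7}$$
Fix $w\in E$ and $t\in[\Gamma\eta,1-\Gamma\eta]$. Put $t_j=t+\tau'+j(\tau-\tau')$ for $j=0,\dots,\Gamma$. Summing (3.5), we see that
$$g(j)=\Pi_U(\psi(t_j)-\psi(t_0))-jz$$
has length at most $1$. By (3.3), at these integers $g$ is a linear combination of $1$, $j$, real exponentials in $j$, and sines and cosines in $j$ of frequency at most $\eta\le1/\Gamma$.

Reduce the constant $\Pi_U\psi(t_0)+w$ modulo $\mathbb Z^m$. It follows that a small circuit $F(j,w')$ agrees with $G(t_j,\Pi_U\psi(t_j)+w+w')$ for all these integers $j$ and all $w'\in[-\rho,\rho]^q$. By Proposition 2.1(a), the set of *real* $j\in[0,\Gamma]$ for which $F(j,w')>0$ for some such $w'$ is a union of at most $Z$ intervals. So the sequence $\mathbf 1[w\in A^+_{t_j}]$ changes value at most $2Z$ times.

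Let $\Delta$ be the measure of the set of $t\in[0,1]$ with $\mathbf 1[w\in A^+_{t+\tau}]\ne\mathbf 1[w\in A^+_{t+\tau'}]$. Integrating the last bound over $t$ gives $\Gamma(\Delta-2\Gamma\eta)\le2Z$. Hence $\Delta\le\delta_1$, and integration over $w\in\mathbb T_E$ proves (3.7).

*Step 4. Conclusion.* Insert $w=\Pi_E\psi(t)+u$ into (3.6) and integrate over $[0,1]$. For $\xi\ne0$, replace $t$ by $t+\tau$ and average over $\tau\in X$. Then use (3.7) with a fixed $\tau'$, followed by (3.4). This gives
$$\Big|\int_0^1c_\xi(t)e(\xi\cdot\psi(t))\,dt\Big|\le2\eta+\delta_1+\delta_1\le4\delta_1 .$$
Therefore
$$\big|\{t\in[0,1]:G(t,\psi(t)+u)>0\}\big|\le\int_0^1\nu(A_t)\,dt+\frac\delta2 .$$
The same argument for $1-\mathbf 1[G>0]$ gives the lower bound $\int_0^1\nu(A_t)\,dt-\delta/2$. Both bounds hold for every $u\in E$, including $u=0$. ∎

Step 2 used the following lemma. Its proof is a standard count going back to Vitushkin; compare [24].

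**Lemma 3.7.** *Let $A\subset\mathbb R^q$, $q\le n$, agree on $[-1,2]^q$ with the positivity set of a small circuit. There is a moderate $Z$ such that, whenever $1/\rho\in\mathbb N$, the set $(A+[-\rho,\rho]^q)\setminus A$ meets $[0,1]^q$ in measure at most $Z\rho$.*

*Proof.* Tile $[-1,2]^q$ by closed cubes of side $\rho$. Call a cube or a face *mixed* if it meets both $A$ and its complement. Every point of the set in question lies in a cube that touches a mixed cube. So it suffices to bound the number of mixed cubes by a moderate multiple of $\rho^{1-q}$.

In a mixed cube choose a mixed face $F$ of least dimension $j$. Then $j\ge1$. Let $Y$ be the section of $[-1,2]^q$ by the affine span of $F$. There are at most $q(3/\rho+2)^{q-1}$ such sections.

If $j=1$, then $F$ contains an endpoint of a component of $A\cap Y$. If $j\ge2$, the boundary of $F$ is a connected union of unmixed faces, so it lies entirely in $A$ or entirely outside $A$. The relative interior of $F$ then contains a whole component of $Y\setminus A$ or of $Y\cap A$. In both cases, Proposition 2.1(a) allows only moderately many $F$ in each $Y$. Each face belongs to at most $2^q$ cubes. ∎

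### 3.3. Proof of Theorem 3.3

One more lemma is needed to pass from segments to the cube.

**Lemma 3.8.** *Let $P_1$ be an exponential polynomial of order $\mathcal O(n)$ whose exponents $\zeta$ satisfy $|\operatorname{Re}\zeta|\le1$. Let $P_2$ be a combination of at most $n$ real exponentials $e^{\lambda t}$. Suppose $|\lambda-\operatorname{Re}\zeta|\ge\gamma$ for all $\lambda,\zeta$, with $\gamma\le1$ moderate. Then $\sup_{[0,1]}|P_1|\le K\sup_{[0,1]}|P_1+P_2|$ for a moderate $K$.*

*Proof.* Put $h=1/(2n)$ and $\mathcal L=\prod_\lambda(\Theta_h-e^{\lambda h})/(1+e^{\lambda h})$. Since $\mathcal LP_2=0$, we have $\sup_{[0,1/2]}|\mathcal LP_1|\le\sup_{[0,1]}|P_1+P_2|$.

Let $V$ be the complex span of the translates of $P_1$, with the norm of $L^2[0,1]$. By Proposition 2.2, this norm and the supremum norms on $[0,1/2]$ and $[0,2]$ agree on $V$ up to moderate factors. So the norm of $\mathcal L$ on $V$ has a moderate bound.

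The eigenvalues of $\mathcal L$ on $V$ are products of factors $(e^{\zeta h}-e^{\lambda h})/(1+e^{\lambda h})$. Each factor has modulus at least $c\gamma h$, with $c>0$ absolute. Hence $\|\mathcal L^{-1}\|\le\|\mathcal L\|^{\dim V-1}/|\det\mathcal L|$ has a moderate bound. ∎

*Proof of Theorem 3.3.* Put $\delta=2^{-n}/4$, and take $T,M,\Lambda_0,\Xi$ from Proposition 3.6. Let $\mathcal K=\{k\in\mathbb Z^m:|k|\le T\}$.

Choose $R\in\{0,\dots,n\}$ such that no $|\lambda_j|$ lies in $(R,R+1]$, and write
$$\psi=a+\psi^{\rm I}+\psi^{\rm II}.$$
Here $\psi^{\rm II}$ collects the real exponentials with $|\lambda_j|>R+1$, and the affine map $a$ is chosen so that $\psi^{\rm I}$ vanishes at $0$ and at the $d$ unit coordinate vectors.

*Step 1. Random segments.* Let $x$ and $v$ be independent and uniform in $[0,1]^d$. For a suitable moderate $\gamma\le1$, the following holds with probability at least $1-\delta$.

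(i) $|\lambda\cdot v|\ge\gamma|\lambda|$ for every $\lambda$ of the form $\lambda_j$ or $\lambda_i-\lambda_j$.

Put $\Lambda_1=d\Lambda_0/\gamma$, and let $s_0\le1/(nd)$ be a small moderate number. By the pigeonhole principle, one of the scales $s=s_0\Lambda_1^{-i}$, $0\le i\le n$, has the property that no $ds|\lambda_j|$ lies in $(1,\Lambda_1]$. Under (i), the function $t\mapsto\psi(x+stv)$ then has the form $Q+S$ of Proposition 3.6, with $\Lambda=\Lambda_0$.

Let $K$ be the constant of Lemma 3.8 for the separation $\gamma s_0\Lambda_1^{-n}$, and put $M_1=(K+1)M$. We also require the following.

(ii) The function $\xi\cdot S$ is regular for all $\xi\in\Xi$. The segment $x+s[0,1]v$ lies inside one cell. On this segment, $|k\cdot\psi^{\rm II}|\ne M_1$ for all $k\in\mathcal K$.

Fix $v$ satisfying (i). On each line parallel to $v$, mark the crossings of cell walls and the points where some $|k\cdot\psi^{\rm II}|$ equals $M_1$. For each $\xi\in\Xi$ such that $\xi\cdot S$ is not identically zero on the line, also mark the points where $|\xi\cdot S'|=1$ or $\xi\cdot S''=0$. By Rolle's theorem there are at most
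$$N=d(J+1)+2n\,\#\mathcal K+3n\,\#\Xi$$
marks on each line. Condition (ii) can fail only if $x+s[-1,3]v$ contains a mark. Both $|v|$ and the volume of the projection of the cube along $v$ are at most $\sqrt d$, so this has probability at most $4Nds_0$. As $N$ does not depend on $M_1$, we can choose $s_0$ so that $4Nds_0\le\delta$.

Finally, put
$$F_k(x,h)=k\cdot\big(\psi^{\rm I}(x+h)-2\psi^{\rm I}(x+h/2)+\psi^{\rm I}(x)\big).$$
Apply (2.2) on $[0,1]^d\times[-1,1]^d$, noting that $(x,sv)$ has moderate density $s^{-d}$. For a moderate $K'$, the following holds with probability at least $1-\delta$.

(iii) $\sup|F_k|\le K'|F_k(x,sv)|$ for all $k\in\mathcal K$.

Call $(x,v)$ *good* if (i)–(iii) hold. This has probability at least $1-3\delta$.

*Step 2. Resonant vectors.* Let $(x,v)$ be good and let $k$ be resonant, so that $k\cdot\psi$ is within $M$ of an affine function $\ell$ on the segment. Apply Lemma 3.8 to $P_1=k\cdot(a+\psi^{\rm I})-\ell$ and $P_2=k\cdot\psi^{\rm II}$, as functions of $t$. The separation hypothesis follows from (i) and the choice of $R$. We obtain
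$$|k\cdot\psi^{\rm II}(x)|\le M_1,\qquad|F_k(x,sv)|\le4M_1 .$$

By (iii), all second differences of $P=k\cdot\psi^{\rm I}$ in the cube are at most $B=4K'M_1$ in modulus. On each edge from $0$, the function $P$ vanishes at both ends. The second difference centred at a maximum of $|P|$ and reaching the nearer end therefore gives $|P|\le B$ on that edge. Moreover,
$$|P(y+y')-P(y)-P(y')+P(0)|\le2B$$
when $y,y',y+y'$ lie in the cube, since this is a difference of two second differences with the same midpoint. Adding the coordinates one at a time gives $\sup_{[0,1]^d}|P|\le M_2:=3dB$.

Define
$$U^{\rm I}=\operatorname{span}\Big\{k\in\mathcal K:\sup_{[0,1]^d}|k\cdot\psi^{\rm I}|\le M_2\Big\},$$
$$U(x)=\operatorname{span}\big\{k\in\mathcal K\cap U^{\rm I}:|k\cdot\psi^{\rm II}(x)|\le M_1\big\}.$$
We have shown that $U(x)$ contains every resonant vector when $(x,v)$ is good.

*Step 3. Replacing the other directions by noise.* Suppose a subspace $U$ has a basis in $\mathcal K$, forming the columns of a matrix $\mathsf B$. Then $\Pi_U=\mathsf B(\mathsf B^{\top}\mathsf B)^{-1}\mathsf B^\top$, and $\det(\mathsf B^\top\mathsf B)$ is an integer in $[1,T^{2m}]$. Two facts follow.

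- The length $|\Pi_Uw|$ is at most a moderate multiple of $|\mathsf B^\top w|$.
- We can fix for each such $U$ a moderate integer $q_U$ for which $q_U\Pi_{U^\perp}$ is an integer matrix.

Let $t\in[0,1]$ and $z\in[0,1)^m$ be uniform and independent of each other and of $(x,v)$. Put $y=x+stv$ and $U=U(x)$. The first fact and (ii) give a moderate $M_3$ such that
$$|\Pi_U(\psi^{\rm I}+\psi^{\rm II})(y)|\le M_3\quad\text{whenever $(x,v)$ is good}.\tag{3.8}$$
By the second fact, $u=q_U\Pi_{U^\perp}z$ is Haar distributed on $U^\perp/(U^\perp\cap\mathbb Z^m)$. So for fixed $x,v,t$, the variable $G(y,\psi(y)+u)$ has the same law as
$$\Psi=G\big(y,\ a(y)+\Pi_U(\psi^{\rm I}+\psi^{\rm II})(y)+q_U\Pi_{U^\perp}z\big).$$

For good $(x,v)$ we have $b(y)=b(x)$, and Proposition 3.6 applies to every value of $u$. Since $y$ has density at most $1$,
$$\mathbb P\big((x,v)\text{ is not good, or }\mathbf 1[\Psi>0]\ne b(x)\big)\le\operatorname{err}(\Phi,b)+4\delta.\tag{3.9}$$

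*Step 4. Counting.* Write $x=x_0+i/J$ with $x_0\in[0,1/J)^d$ and $i\in\{0,\dots,J-1\}^d$. Fix $x_0,v,t,z$ so that (3.9) holds for uniformly random $i$ alone.

Modulo $2\pi$, each of the quantities $\omega_j\cdot y$ and $2\pi a_l(y)$ is an affine function of $i$ with coefficients in $[0,2\pi)$. After this reduction, (3.8) shows that every sine argument occurring in $\Psi$ has a moderate bound when $(x,v)$ is good. For those $i$ we therefore have
$$\Psi=F(\mathbf p;\,i,\Pi_U,q_U).$$
Here $F$ is a small circuit determined by the wiring of $G$, and $\mathbf p$ is a vector of real parameters that does not depend on $i$. Define a pattern on all cells by
$$b'(i)=\mathbf 1\big[F(\mathbf p;\,i,\Pi_{U(x)},q_{U(x)})>0\big],\qquad x=x_0+i/J .$$
By (3.9), it differs from $b$ on at most a fraction $\operatorname{err}(\Phi,b)+2^{-n}$ of the cells.

The pattern $b'$ is determined by three pieces of data:

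1. the number $m$, the wiring of $G$, and the subspace $U^{\rm I}$;
2. the set of pairs $(i,k)$ with $|k\cdot\psi^{\rm II}(x_0+i/J)|\le M_1$;
3. the set of pairs $(i,U)$, with $U$ spanned by elements of $\mathcal K$, for which $F(\mathbf p;i,\Pi_U,q_U)>0$.

There are moderately many possibilities for the first. Each of the other two is a subset of a fixed set of moderate size, cut out by a small circuit with real parameters. By Proposition 2.1(b) and Sauer's lemma, the number of such subsets is at most a moderate number raised to the power $n^{\mathcal O(1)}$. So all possible $b'$ form a list of length $2^{n^{\mathcal O(1)}}$. ∎

### 3.4. Lower bounds on Hölder class

By Hoeffding's inequality, the fraction of patterns within relative distance $0.4$ of a given one is at most $e^{-J^d/50}$. Theorem 3.3 therefore gives an absolute $C'$ with the following property. If $J=\lceil n^{C'/d}\rceil$, there is a pattern $b$ such that
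$$\operatorname{err}(\Phi,b)\ge1/3\quad\text{for every $n$-form }\Phi.\tag{3.10}$$

**Corollary 3.9.** *Let $\mathcal N$ consist of the networks, of any depth, with at most $W$ neurons, no chain, and all sines in the first $\kappa$ hidden layers. There is an absolute $C$ such that, for $1\le p\le\infty$,*
$$\mathcal E_p(\mathcal N)\ge\frac\mu{300}\,d^{-\alpha}(W+d)^{-C\kappa\alpha/d}.$$
*In particular, this holds with $\kappa=2$ for all networks whose sines lie in the first two hidden layers.*

*Proof.* Take $n$ from Lemma 3.2 and $J,b$ from (3.10). Let $\Sigma$ be the union of the cell boundaries, and put
$$f(x)=\tfrac\mu2\,(2b(x)-1)\operatorname{dist}(x,\Sigma)^\alpha .$$
Then $f\in\mathcal H^\alpha_\mu([0,1]^d)$. The points within $1/(12dJ)$ of $\Sigma$ have measure at most $1/6$. So every $\Phi\in\mathcal N$ satisfies $|f-\Phi|\ge\frac\mu2(12dJ)^{-\alpha}$ on a set of measure at least $1/6$. Now use $J\le2n^{C'/d}$. ∎

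**Corollary 3.10.** *Let $\mathcal N$ consist of the networks with at most $W$ neurons and three hidden layers, one of which consists of ReLUs. There are absolute $c,C>0$ such that $\mathcal E_p(\mathcal N)\ge c\mu(W+1)^{-C\alpha}$ for all $d\geq1$ and $1\le p\le\infty$.*

*Proof.* Restrict a network to a line parallel to the first axis. If its second or third layer consists of ReLUs, it has no chain. If its first layer does, then at most $W$ points divide the line into intervals on which that layer is affine. On each interval the network equals one with two hidden layers. In all cases, the restriction to each interval is a univariate $n$-form with $n=(W+1)^{\mathcal O(1)}$.

Take the univariate pattern of (3.10), and repeat it on each of $2W$ equal blocks of $[0,1]$. Affine changes of variable preserve $n$-forms, and at least half of the blocks have no dividing point in their interior. So the repeated pattern has error at least $1/6$ on every such line. Define $f$ from this pattern as in Corollary 3.9, as a function of $x_1$ alone. Its $L^1$ distance from the network is at least $c\mu(2WJ)^{-\alpha}$. ∎

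**Remark 3.1.** Neurons that are not upstream of a sine enter the proof only through Proposition 2.1. They may therefore use any fixed piecewise Pfaffian activation, such as the sigmoid, tanh or GELU. In particular, Corollary 3.9 applies to Fourier-feature networks with freely chosen frequencies.

## 4. Construction of network

We now show that a chain suffices. The next theorem is a modest variation on known constructions. Reading digits with an exponential comes from [2, 7, 16], and the use of Kronecker's theorem comes from [21]. Part (c) is the network of [7] with its last two hidden layers replaced by one neuron.

**Theorem 4.1.** *Let $p\in[1,\infty)$, $J\ge2$ and $f\in\mathcal H^\alpha_\mu([0,1]^d)$. The error $\|f-\Phi\|_{L^p}\le\mu(\sqrt d/J)^\alpha$ is attained with each of the following sequences of hidden layers:*

*(a) ReLU, ReLU, with at most $2dJ+J^d$ neurons;*

*(b) ReLU, $\sigma$, sine, where $\sigma$ is $2^x$ or sine, with at most $2dJ$ neurons and only one in each of the last two layers;*

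*(c) sine, ReLU, $2^x$, sine, with $3d\log_2J+2$ neurons, if $J$ is a power of $2$.*

*Proof.* Number the cells by $\iota(x)=\sum_rJ^{r-1}\lfloor Jx_r\rfloor$, and let $f_\iota$ be the value of $f$ at the centre of cell $\iota$. Since $|f(x)-f_{\iota(x)}|\le\mu(\sqrt d/(2J))^\alpha$, it suffices to approximate $f_{\iota(x)}$ arbitrarily well in $L^p$.

A difference of two ReLUs takes values in $[0,1]$ and equals a given step outside an arbitrarily short interval. So $2d(J-1)$ ReLUs give all the steps $\mathbf 1[x_r\ge j/J]$, and hence $\iota(x)$, outside a set of arbitrarily small measure. One further ReLU per cell gives the indicator of that cell. This proves (a).

Write $f_\iota=c_f+A_f\sin2\pi\theta_\iota$, where $\theta_\iota\in[0,1)$ and $[c_f-A_f,c_f+A_f]$ is the range of $f$. For an integer $B\ge2$ put $w=\sum_\iota\lfloor B\theta_\iota\rfloor B^{-\iota-1}\in[0,1]$. Then $wB^\iota$ is within $1/B$ of $\theta_\iota$ modulo $1$. Consequently
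$$|g-B^\iota|\le1/B\quad\Longrightarrow\quad|c_f+A_f\sin(2\pi wg)-f_\iota|\le4\pi A_f/B.\tag{4.1}$$
The output always stays in the range of $f$. Taking $g=2^{\iota(x)\log_2B}$ with $B$ large proves (b) for $\sigma=2^x$.

For $\sigma=\sin$, take $g=\sin(\iota(x)+1)$. Its values are linearly independent over $\mathbb Q$, because $e^i$ is transcendental. Kronecker's theorem then provides $w$.

For (c), the $j$th binary digit of $x_r$ equals $\mathbf 1[\sin(2^j\pi x_r)<0]$ almost everywhere. So one sine and two ReLUs per digit give $\iota(x)$ outside a set of arbitrarily small measure. ∎

It remains to consider chains with no ReLU layer before them. We use two results from algebraic complexity.

- Valiant's criterion [3, Proposition 2.20]: a family of multilinear polynomials whose coefficient function is in $\#\mathrm P$ belongs to VNP.
- Tavenas's depth reduction [18, Theorem 1]: suppose a polynomial has degree $\mathcal O(\ell)$, $\mathcal O(\ell)$ variables, and an arithmetic circuit of size $\ell^{\mathcal O(1)}$. Then it is a sum of $2^{\mathcal O(\sqrt\ell\log\ell)}$ products of $\mathcal O(\sqrt\ell)$ factors, each factor having $2^{\mathcal O(\sqrt\ell\log\ell)}$ monomials.

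**Theorem 4.2.** *Suppose $\mathrm{VP}=\mathrm{VNP}$ over $\mathbb C$. Fix $d,\alpha,\mu$ and $p\in[1,\infty)$, and let each of $\sigma_1,\sigma_2$ be sine or $2^x$. Then networks with hidden layers $\sigma_1,\sigma_2$, sine and with $\epsilon^{-o(1)}$ neurons approximate every $f\in\mathcal H^\alpha_\mu([0,1]^d)$ within $\epsilon$ in $L^p$.*

*Proof.* Put $\ell=\lceil\log_2(1/\epsilon)\rceil$. Take $J,B,1/\zeta,Y_1,\dots,Y_4$ to be fixed powers of $2^\ell$, each sufficiently large in terms of the preceding ones. By (4.1), it suffices to compute $B^{\iota(x)}$ within $1/B$ with two hidden layers, at all $x$ at distance at least $\zeta$ from the cell boundaries.

At such $x$, Poisson summation and the Gaussian tail bound give
$$\sum_{m\in\{0,\dots,Y_1^2-1\}^d}B^{\iota(m/Y_1^2)}\prod_{r=1}^d\frac{e^{-\pi(Y_1x_r-m_r/Y_1)^2}}{Y_1}=B^{\iota(x)}+\mathcal O\big(B^{J^d}e^{-\zeta^2Y_1^2}\big).$$
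Poisson summation also gives, for complex $z$ with $|z|\le Y/10$,
$$e^{\pi z^2}=\frac1Y\sum_{|k|\le Y^2}e^{-\pi k^2/Y^2+2\pi kz/Y}+\mathcal O(e^{-Y^2}).\tag{4.2}$$
Expand each Gaussian by (4.2), with $Y=Y_2$ and $z$ imaginary. The dependence on $x$ is now through factors $e^{2\pi i\nu x_r}$. If $\sigma_1$ is the sine, stop here.

If $\sigma_1=2^x$, multiply each such factor by $1=e^{\pi(ix_r)^2}e^{\pi x_r^2}$ and expand $e^{\pi(ix_r)^2}$ with $Y=Y_3$. Then use
$$e^{2\pi i\nu'x_r}e^{\pi x_r^2}=e^{\pi\nu'^2}e^{\pi(x_r+i\nu')^2}$$
and expand the last factor with $Y=Y_4$. The dependence on $x$ is now through real exponentials. In both cases the total error is below $1/(2B)$.

Up to a constant factor, the resulting sum has the form
$$\sum_{\mathbf k}\exp\Big(\sum_jn_j(\mathbf k)\gamma_j(x)\Big).$$
Here $\mathbf k$ is a tuple of $\mathcal O(1)$ integers of $\mathcal O(\ell)$ bits, and $j$ takes $\mathcal O(1)$ values. The $n_j$ are $\iota(m/Y_1^2)$ and the positive and negative parts of monomials of degree at most $2$ in $\mathbf k$. Each $\gamma_j$ is affine, with imaginary gradient if $\sigma_1$ is the sine and real gradient otherwise.

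This sum is the value at $X_{jr}=e^{2^r\gamma_j(x)}$ of the multilinear polynomial
$$\sum_{\mathbf k}\prod_{j,r}X_{jr}^{\operatorname{bit}_r(n_j(\mathbf k))}$$
in $\mathcal O(\ell)$ variables. By Valiant's criterion these polynomials form a family in VNP, and hence in VP. Apply depth reduction. After substitution, the real and imaginary parts of each factor are affine combinations of $2^{\mathcal O(\sqrt\ell\log\ell)}$ first-layer neurons.

The real part of a product of $D=\mathcal O(\sqrt\ell)$ factors expands into at most $2^D$ real products. Each real product is approximated arbitrarily well by $2^D$ second-layer neurons, using a mixed finite difference of $\sigma_2$ at a point where $\sigma_2^{(D)}\ne0$. The total number of neurons is $2^{\mathcal O(\sqrt\ell\log\ell)}=\epsilon^{-o(1)}$. ∎

**Corollary 4.3.** *Fix layer activations $\sigma_1,\dots,\sigma_L\in\{\mathrm{ReLU},\sin,2^x\}$, and fix $d,\alpha,\mu$ and $p\in[1,\infty)$. Let $W(\epsilon)$ be the number of neurons needed for accuracy $\epsilon$ in $L^p$ on $\mathcal H^\alpha_\mu([0,1]^d)$.*

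*(a) If there are no $2\le i<j$ with $\sigma_i\ne\mathrm{ReLU}$ and $\sigma_j=\sin$, then $W(\epsilon)\ge\epsilon^{-cd/(\alpha L)}$ for small $\epsilon$, with $c>0$ absolute.*

*(b) If there are such $i,j$, and $\sigma_h=\mathrm{ReLU}$ for some $h<i$, then $W(\epsilon)=\mathcal O(\epsilon^{-1/\alpha})$.*

*(c) In every other case, a lower bound $W(\epsilon)\ge\epsilon^{-c}$ for small $\epsilon$, with any $c>0$, would imply $\mathrm{VP}\ne\mathrm{VNP}$.*

*Proof.* Part (a) follows from Corollary 3.9. Parts (b) and (c) follow from Theorems 4.1(b) and 4.2. Unused layers can pass signals on, because one neuron of any of the three kinds approximates the identity arbitrarily well on a compact interval. ∎

Table 1 compares the results.

**Table 1.** Neurons needed for accuracy $\epsilon$ in $L^p$, $p<\infty$, with $d,\alpha,\mu$ fixed. Constants in exponents are absolute.

| Paper | Activations | Hidden layers | Neurons |
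|---|---|---|---|
| [16] | floor, $2^x$, step | 3 | $\mathcal O(\log\frac1\epsilon)$ |
| [7] | ReLU, sine, $2^x$ | 5 | $\mathcal O(\log\frac1\epsilon)$ |
| this paper | ReLU, sine, $2^x$, with sines in layers 1 and 2 only | any number $\ge2$ | $\epsilon^{-\Theta(d/\alpha)}$ |
| this paper | ReLU, sine, $2^x$, with a ReLU layer | 3 | $\epsilon^{-\Theta(1/\alpha)}$ |
| this paper, after [7] | ReLU, sine, $2^x$ | 4 | $\mathcal O(\log\frac1\epsilon)$ |

## 5. Conclusion

Sine activations and unbounded weights do not by themselves break the curse of dimensionality. At bounded depth, some sine neuron must be fed by a sine or $2^x$ neuron outside the first layer. This first becomes possible in the third hidden layer, and there one sine neuron is enough. For networks with a ReLU layer, logarithmic size requires exactly one more hidden layer.

Two questions remain open. We have not optimized the absolute constants in the exponents, and their true values are unknown. We have also not determined the rate for three hidden layers without a ReLU layer, where by Theorem 4.2 a polynomial lower bound would separate VP from VNP.
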